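\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ths}{\theta_\star}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\sU}{\mathsf{U}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\begin{document}

\title{The Minimax Regret of Distributed Linear Bandits with Adaptive Contexts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a distributed contextual linear bandit, each of $T$ memoryless agents observes $d$-dimensional features, acts, and reports to a central learner using $B$ bits. We determine the minimax regret when the contexts are adaptive, meaning that they may depend on the unknown parameter and on past communication. For $d^{20}\le T\le e^{\sqrt d}$ and every $B\ge1$, it is
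\[
\Theta\Bigg(\sqrt{\frac{d^3\,T\log T}{\min\{d,\;B+\log T\}}}\Bigg).
\]
For all other horizons we determine it up to logarithmic factors. Thus $\Theta(d)$ bits per round are necessary and sufficient for the centralized rate, and one bit gives regret $\Theta(d^{3/2}\sqrt T)$. We also show that the minimax regret under $\eps$-local differential privacy, $\eps\le1$, is $\tilde\Theta(\min\{T,d^{3/2}\sqrt T/\eps\})$. This closes a gap of $\sqrt d$, and the rate is attained in polynomial time.
\end{abstract}

\section{Introduction}\label{sec:intro}

Contextual linear bandits model a service that chooses among actions described by feature vectors and learns from the resulting rewards \cite{abbasi}. Often the features and the reward are known only on a user's device, while learning takes place on a server. Hanna, Yang and Fragouli \cite{hyf} formalized this as a memoryless distributed problem: each agent appears once, receives a free downlink message, acts, and returns a short uplink message. For i.i.d.\ contexts with a known distribution, they obtained regret $\tilde O(d\sqrt T)$ with one bit per round. For an unknown distribution, they obtained $O(d\sqrt{T\log T})$ with about $5d$ bits under an eigenvalue assumption, and they recorded the conjecture that $\Omega(d)$ bits are needed.

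We study this problem with adaptive contexts, which may depend on the history of the system. A list of candidate items, for instance, is often produced by software that has seen earlier versions of the model. A centralized learner achieves regret $\tilde O(d\sqrt T)$ in this generality \cite{abbasi}. Our question is: \emph{what regret can be guaranteed with $B$ bits per round, and how large must $B$ be before the constraint stops mattering?}

Our contributions are the following.\\
{\bf 1.} We prove that for $T\ge d^4$ every protocol has regret $\Omega\big(\sqrt{d^3T\log T/\min\{d,B+\log T\}}\big)$. Hence, when $\log T=o(d)$, regret $O(d\sqrt{T\log T})$ requires $\Omega(d)$ bits per round. This holds with an unlimited downlink and unlimited computation.\\
{\bf 2.} We match the bound up to a constant factor, with no assumption on how the contexts are generated. A polynomial-time algorithm does so for $B\ge\log T$ and $T\le e^d$. A second algorithm shows that one bit does as well as $\log T$ bits when $d^{20}\le T\le e^{\sqrt d}$.\\
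{\bf 3.} Under $\eps$-local differential privacy with $\eps\le1$ and $T\ge(d/\eps)^4$, we prove a lower bound of $\Omega(d^{3/2}\sqrt T/\eps)$. Our first algorithm attains it up to logarithmic factors with one bit per round.

The lower bound uses contexts that react to past messages. It does not settle the conjecture for i.i.d.\ contexts, and it does not cover links that are secret from whoever generates the contexts. The upper bounds apply in both of these cases.

{\bf Related Work and Distinction.} Mitra, Hassani and Pappas \cite{mitra} obtain order-optimal regret with $O(d)$ bits per round from a persistent agent. For their model, they ask whether that many bits are needed and what a given budget can achieve. Amani et al.\ \cite{amani} study the total communication of persistent agents with stochastic contexts, and Lau et al.\ \cite{lau} study batched linear bandits with one-bit feedback. These works do not treat adaptive contexts that are hidden from the learner.

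Under local privacy, Zheng et al.\ \cite{zheng} obtained regret $\tilde O(T^{3/4})$. Chen and Rakhlin \cite{cr}, whose framework allows adaptive contexts, obtained $\tilde O(d^{3/2}\sqrt T/\eps)$ in exponential time. Chen et al.\ \cite{clrs} obtained $\tilde O(d^{5/2}\sqrt T/\eps)$ in polynomial time for i.i.d.\ contexts. The best earlier lower bound that we know of has order $d\sqrt T/\eps$ \cite{cr}. We show that the exponent $3/2$ is correct for adaptive contexts.

Closest in spirit to our lower bound is the work of Jin \cite{jin}, who shows that finite action sets depending on the parameter and the history make the centralized problem harder. There the regret is still $\tilde O(d\sqrt T)$. Our estimate of the information in a message follows the literature on distributed estimation \cite{zdjw,bho,acst}. Hiding one item among many is a direct-sum argument, as in \cite{shamir}, and the use of several scales to gain $\sqrt{\log T}$ is from \cite{lwz}. The step we add is to use a transport coupling, so that a good action stays indistinguishable from random ones while the learner learns.

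Our algorithms borrow optimism from \cite{abbasi}, online second-order updates from \cite{hak}, normalized feature weights from \cite{clrs}, and signs of random projections from \cite{djw}. The second algorithm favors parameters that predict high rewards, as Feel-Good Thompson Sampling does \cite{zhang}.

{\bf Paper organization.} Section~\ref{sec:model} defines the problem. Section~\ref{sec:lower} gives the lower bound, and Sections~\ref{sec:B} and~\ref{sec:one} give the two algorithms. Complete proofs are in the appendices.

\section{Notation and Problem Formulation}\label{sec:model}

{\bf Notation.} We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. Logarithms are natural. Throughout, $d\ge2$, $T\ge3$ and $\ell=\log T$. The letters $c,C$ denote positive absolute constants that may change between uses.

{\bf Contextual Linear Bandits.} In round $t$ the context is a list $\{X_{t,a}\}_{a\in\mathcal A}$ of vectors in $\mathbb R^d$, where $\mathcal A$ is a finite set of any size. An action $a_t$ is played, and we put $x_t=X_{t,a_t}$. Given everything that precedes it, the reward $r_t$ has mean $\ip{x_t}{\ths}$ for a fixed unknown $\ths$. The regret is
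\[
R_T=\sum_{t=1}^T\Big(\max_{a\in\mathcal A}\ip{X_{t,a}}{\ths}-\ip{x_t}{\ths}\Big).
\]
\begin{assumption}\label{as:1}
For all $t$ and $a$, we have $\|X_{t,a}\|\le1$, $\|\ths\|\le1$ and $|r_t|\le1$.
\end{assumption}

{\bf Memoryless Distributed Protocols.} Let $\Pi_t=(W_1,M_1,\dots,W_t,M_t)$ be the transcript of downlink and uplink messages. Round $t$ has three steps.\\
$\bullet$ The environment chooses the context. It may use $\ths$ and everything from earlier rounds.\\
$\bullet$ The learner draws $W_t$ from a law that depends only on $\Pi_{t-1}$. This message has unlimited length and includes any randomness shared with the agent.\\
$\bullet$ A new agent sees $W_t$ and the context, plays $a_t$, observes $r_t$, and sends $M_t\in\{0,1\}^B$. She may use private randomness.

The agent's \emph{data} is the triple (context, action, reward). A protocol is \emph{$\eps$-locally private} if, for every $W_t$, changing the data changes the probability of any set of messages by a factor of at most $e^\eps$. The value $\eps=\infty$ means no privacy requirement. When $\eps<\infty$ we also allow $B=\infty$, meaning an arbitrary message space.

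{\bf Goal.} Determine $R^\star(d,T,B,\eps)$, the infimum over $B$-bit, $\eps$-locally private protocols of the supremum of $\E R_T$ over environments that satisfy Assumption~\ref{as:1}.

{\bf Frame Quantizers.} Fix $1\le k\le d$ and $\kappa\in(0,1]$, and let $\rho=d/(k\kappa^2)\ge1$. A \emph{frame} $g_1,\dots,g_k$ consists of the first $k$ columns of a uniformly random orthogonal matrix, each multiplied by $\sqrt d$. Let $m=\E|\ip{g_1}{z}|$ for a unit vector $z$. Both quantizers send $k$ conditionally independent signs $\sigma_i\in\{\pm1\}$.\\
$\bullet$ To quantize a vector $v$ with $\|v\|\le1$, give $\sigma_i$ the mean $\kappa\|v\|\sgn\ip{g_i}{v}$. The decoder outputs $q(v)=\frac1{mk\kappa}\sum_i\sigma_ig_i$.\\
$\bullet$ To quantize a matrix $\phi zz^\top$ with $\phi\in[0,1]$ and $\|z\|=1$, use a second, independent frame $(g_i')$ and give $\sigma_i$ the mean $\kappa\phi\sgn\ip{g_i}{z}\sgn\ip{g_i'}{z}$. The decoder outputs $Q=\frac1{m^2k\kappa}\sum_i\sigma_ig_ig_i'^\top$.

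\begin{lemma}\label{lem:quant}
We have $\sqrt{2/\pi}\le m\le1$ and, for every $e\in\mathbb R^d$,
\begin{gather*}
\E q(v)=v,\qquad \|q(v)\|^2\le2\rho,\qquad \E\ip{q(v)}{e}^2\le2\big(\ip ve^2+\rho\|e\|^2/d\big),\\
\E Q=\phi zz^\top,\qquad \|Q\|\le2\rho,\qquad \E Q^\top Q\preceq3\rho I,\\
\E(e^\top Qe)^2\le9\big(\phi^2\ip ze^4+\rho\|e\|^4/d\big).
\end{gather*}
\end{lemma}
The proof is in App.~\ref{app:quant}.

\section{Contextual Linear Bandits with Adaptive Contexts: A Lower Bound}\label{sec:lower}

{\bf Main Idea.} Suppose that actions are labeled by random sign vectors $v$, and that the mean reward is about $\frac12+\delta\ip vu/d$ for a hidden sign vector $u$. If a context has $K$ actions, a $B$-bit message carries about $\delta^2(B+\log K)/d^2$ nats on $u$. So $u$ stays mostly unknown for about $d^3/(\delta^2(B+\log K))$ rounds. This ignorance alone costs little, because random actions are all nearly equally good.

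We therefore insert one action that agrees with $u$ in most coordinates. Inserting $u$ itself would fail, since slight knowledge of $u$ would let the agent recognize it. Instead, we couple the learner's current posterior with the uniform distribution and insert the image of $u$. The inserted label is then close to $u$, but to the agent it looks like every other label. A short message cannot say much about all $K$ labels, so the insertion hardly changes the transcript.

{\bf Construction.} Fix a protocol and an integer $1\le J\le T$. Let $p=d-1$, $n=\lfloor T/J\rfloor$ and $0<\delta\le8^{-J}/2$. Let $\sU$ be the uniform law on $\{\pm1\}^p$. Draw $u_1,\dots,u_J$ independently from $\sU$, and set
\[
\ths=\Big(\tfrac34,\ p^{-1/2}\textstyle\sum_{j=1}^J8^{-j}u_j\Big).
\]
There are $J$ phases of $n$ rounds. Leftover rounds have nonnegative regret and are ignored. In phase $j$, the label $v\in\{\pm1\}^p$ stands for the feature vector
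\[
X_j(v)=\Big(\tfrac23-\tfrac{4\delta}{3p}\textstyle\sum_{i<j}8^{j-i}\ip v{u_i},\ \ \delta8^jp^{-1/2}v\Big).
\]
Its first coordinate cancels the contribution of the earlier phases:
\begin{equation}\label{eq:mu}
\ip{X_j(v)}{\ths}=\tfrac12+\mu_j(v),\qquad \mu_j(v)=\frac\delta p\sum_{i\ge j}8^{j-i}\ip v{u_i},\qquad|\mu_j(v)|\le\tfrac1{14}.
\end{equation}
Rewards are Bernoulli. Assumption~\ref{as:1} holds because $\|\ths\|^2\le\frac9{16}+\frac1{49}$ and $\|X_j(v)\|^2\le(\frac{16}{21})^2+\frac14$. We define two environments.\\
$\bullet$ In the \emph{null environment} $\sQ$, every context has $K$ fresh independent uniform labels. For a round $t$ of phase $j$, let $\nu_t$ be the law of $u_j$ under $\sQ$ given $\Pi_{t-1}$ and $u_{-j}=(u_i)_{i\ne j}$.\\
$\bullet$ In the \emph{planted environment} $\sP$, the label in one uniformly random position is replaced by a label $v_t^\star$, defined as follows. Marton's inequality \cite{marton} states that every law $\nu$ on $\{\pm1\}^p$ has a coupling of $u\sim\nu$ and $v\sim\sU$ with
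\begin{equation}\label{eq:marton}
\E\|u-v\|_1\le\sqrt{2p\,\KL(\nu\|\sU)}.
\end{equation}
The environment evaluates $\nu_t$ at the observed transcript, forms this coupling, and draws $v_t^\star$ from the law of $v$ given $u=u_j$. On $\sQ$-null events the choice is arbitrary.

\begin{theorem}\label{thm:lower}
Let $b=\min\{B,\eps\}$, $\kappa_0=\tanh(\eps/2)$, $K=\lceil2000\,T^2(d+b)\rceil$ and $\Lambda=\min\{d,b+\log K\}$. For every $B$-bit, $\eps$-locally private protocol and every integer $1\le J\le T$, some environment with $K$ actions and rewards in $\{0,1\}$ forces
\[
\E R_T\ge c\,T\min\Bigg\{8^{-J},\ \sqrt{\frac{Jd^3}{\kappa_0^2\Lambda T}}\Bigg\}.
\]
Its contexts depend on the past only through the transcript.
\end{theorem}

{\bf Proof Outline.} Under $\sQ$, the transcript up to the end of phase $j$ carries at most $p/200$ nats on $u_j$. By \eqref{eq:marton}, the planted label has correlation at least $0.9$ with $u_j$, while the played label has correlation at most $0.1$. The joint laws of parameter, played labels and transcript under $\sP$ and $\sQ$ are within $1/40$ in total variation. Each round therefore costs $\Omega(\delta)$ under $\sP$. The full proof is in App.~\ref{app:lower}.\hfill$\square$

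\begin{remark}
With $\kappa_0=1$, the proof applies to any noisy uplink of Shannon capacity at most $b$ nats per round. If every context lists the whole cube, no planting is needed, and the proof applies with $\Lambda=d$ to an unconstrained learner. For $T\ge d^4$ this recovers the centralized bound $\Omega(d\sqrt{T\log T})$ of \cite{lwz}.
\end{remark}

\section{Contextual Linear Bandits with $B$ Bits per Round}\label{sec:B}

{\bf Main Idea.} The learner keeps an ellipsoid $\{\theta:\|L_t(\theta-\theta_t)\|\le2\}$, and all quantization takes place in coordinates where this ellipsoid is a ball. In round $t$ write
\[
\tilde x=L_t^{-\top}x,\qquad e_t=L_t(\ths-\theta_t),\qquad y_t=r_t-\ip{x_t}{\theta_t}.
\]
The residual $y_t$ has conditional mean $\ip{\tilde x_t}{e_t}$. The learner never reconstructs a design matrix. Noisy multiplicative updates of $L_t$ are enough, provided they keep $\|e_t\|$ small and increase $|\det L_t|$ whenever regret is incurred.

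{\bf Algorithm Operation.} Both of our algorithms start from $\theta_1=0$ and $L_1=I$, and use $\gamma=\ell/T$. From each message the learner decodes a vector $\hat h_t$ and a matrix $\hat H_t$, at least one of which is zero. With a step size $\eta$, it then sets
\begin{equation}\label{eq:update}
L_{t+1}=(1-\gamma)(I+\eta\hat H_t)L_t,\qquad
\theta_{t+1}=\arg\min_{\|\theta\|\le1}\big\|L_{t+1}(\theta-\theta_t-\eta L_t^{-1}\hat h_t)\big\|.
\end{equation}
In particular $|y_t|\le2$. Below, $c_0$ is a sufficiently small absolute constant. When $s=0$, we take $\phi/s=0$ and let $z$ be any unit vector.

\begin{algorithm}[ht]
\caption{Learning from $B$ bits, with optional privacy}\label{alg:B}
\begin{algorithmic}[1]
\State Set $k=\min\{B,d,\lceil\eps\rceil\}$, $\kappa=\tanh(\eps/(2k))$, $\rho=d/(k\kappa^2)$ and $\lambda=d+\ell$.
\State Set $\eta=\sqrt{c_0\gamma d/(\rho\lambda)}$ and $w=d\gamma/\eta$. If $w>1$, play arbitrarily and send constant messages.
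\For{$t=1,\dots,T$}
\State {\bf Central learner:} send $\theta_t$, $L_t$, two fresh frames and a fair coin.
\State {\bf Agent:} play the feature vector $x_t$ that maximizes $\ip x{\theta_t}+2\|\tilde x\|$.
\State \qquad Let $s=\|\tilde x_t\|$, $z=\tilde x_t/s$ and $\phi=\min\{s^2/w,\,s,\,1\}$.
\State \qquad On heads, quantize the vector $\frac{\phi y_t}{2s}z$. On tails, quantize the matrix $\phi zz^\top$.
\State {\bf Central learner:} let $(\hat h_t,\hat H_t)$ be $(4q,0)$ on heads and $(0,Q)$ on tails. Apply \eqref{eq:update}.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:B}
Let $\bar B=\min\{B,d,\eps,\eps^2\}$. Algorithm~\ref{alg:B} sends at most $B$ bits per round and is $\eps$-locally private. Under Assumption~\ref{as:1},
\[
\E R_T\le C\,d\sqrt{(d+\log T)\,T\log T/\bar B}.
\]
\end{theorem}

{\bf Proof Outline.} An exponential supermartingale shows that $\|e_t\|\le2$ throughout, with probability $1-O(1/T)$. The regret of a round is then $O(\phi+w)$. In expectation, $\log|\det L_t|$ gains $\eta\phi/2-O(d\gamma)$ per round and ends at $O(d\ell)$. Hence the total regret is $O(wT)$. The full proof is in App.~\ref{app:B}.\hfill$\square$

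{\bf Algorithm Complexity.} The agent uses $O(|\mathcal A|d^2+d^3)$ arithmetic operations. The learner uses a constant number of $d\times d$ matrix factorizations, and a scalar root search for the projection in \eqref{eq:update}. The downlink carries $O(d^2)$ numbers.

\section{Contextual Linear Bandits with One Bit per Round}\label{sec:one}

For $B=1$, Theorems~\ref{thm:lower} and~\ref{thm:B} differ by a factor $\sqrt{\log T}$. We now show that, without privacy, the lower bound is the correct one.

{\bf Main Idea.} We let the learner quantize a candidate parameter with $k\approx\log T$ signs, and the agent plays greedily for the result. These signs cost nothing, because the learner generates them. To find optimistic and pessimistic candidates, the learner needs the values that the context offers at the $2^k$ quantization points. These numbers contain no reward noise and are usually small, so bits that are rarely nonzero convey them at a lower-order cost.

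{\bf Algorithm Operation.} Let $k=\min\{d,\lceil\ell/7\rceil\}$ and $\kappa=1$. For $\|u\|\le3$, let $\mathcal Q(u)=3q(u/3)$, which has mean $u$. Given the frame, it takes one of $2^k$ values $v_\sigma$, all of norm $D=3\sqrt{d/k}/m\ge3$. Let $\E_t$ denote expectation given all earlier rounds and the context of round $t$.

$\bullet$ \emph{Candidates.} Let $\Theta_0$ be a $1/T$-net of the unit ball with at most $(3T)^d$ points. Put $u_t(\theta)=L_t(\theta-\theta_t)$ and $\Theta_t=\{\theta\in\Theta_{t-1}:\|u_t(\theta)\|\le3\}$. The learner keeps two laws on $\Theta_t$,
\[
\pi_t^\pm(\theta)\propto\exp\Big(\alpha\sum_{i<t}\hat F_i^\pm(\theta)\Big),
\]
with the scores $\hat F_i^\pm$ defined in Algorithm~\ref{alg:one}. It draws $\theta\sim\pi_t^+$ and sets $v=\mathcal Q(u_t(\theta))$ using a fresh frame. Let $\bar u$ be the mean of $u_t$ under $\pi_t^-$. If $\Theta_t$ is empty, play is arbitrary from then on.

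$\bullet$ \emph{Actions.} Let $f(u)=\max_a\ip{X_{t,a}}{\theta_t+L_t^{-1}u}$, and let $x(u)$ be a maximizing feature vector. Let $x^\circ$ maximize $\ip x{\theta_t}+3D\|\tilde x\|$ over the context, and put
\[
s=\|\tilde x^\circ\|,\qquad z=\tilde x^\circ/s,\qquad\phi=\min\{s/(dD),1\},\qquad\chi=\mathbf 1\{s\le dD\}.
\]

$\bullet$ \emph{Context summary.} The agent computes $H=\chi\,\E_t[(v-\bar u)\tilde x(v)^\top]+\phi zz^\top$ and the list
\[
Y=\Big(H-\tfrac{\phi}{2d}I,\quad\chi\,\E_t\tilde x(v),\quad\big(\chi(f(v_\sigma)-f(0))\big)_\sigma\Big).
\]
It has $n_Y=d^2+d+2^k$ entries. We show in App.~\ref{app:one} that each has magnitude at most $Y_0\phi$, where $Y_0=5dD^2$.

\begin{algorithm}[ht]
\caption{Learning from one bit}\label{alg:one}
\begin{algorithmic}[1]
\State Set $p_0=\frac1{dD^2}$, $p_1=\frac{1-p_0}2$, $N=5n_YY_0$, $\alpha=\frac1{80N^2}$ and $\eta=\sqrt{c_0\gamma/(D^2+\ell)}$.
\For{$t=1,\dots,T$}
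\State The learner picks type 1, 2 or 3 with probabilities $p_0,p_1,p_1$. It sends the type, $\theta_t$, $L_t$, $\pi_t^\pm$, the frame, $v$, and a uniformly random signed coordinate vector $\omega\in\mathbb R^{n_Y}$. By default $\hat h_t=0$ and $\hat Y=0$.
\State {\bf Type 1:} the agent plays $x^\circ$ and quantizes $\frac{dD\phi y_t}{2s}z$ with one sign, using $g_1$ alone. The learner sets $\hat h_t=2Dq$.
\State {\bf Type 2:} the agent plays $x(v)$ and sends a sign $\sigma'$ with mean $\chi y_t/2$. The learner sets $\hat h_t=2\sigma'(v-\bar u)/p_1$.
\State {\bf Type 3:} the agent plays $x(v)$ and sends $1$ with probability $\max\{\ip\omega Y,0\}/Y_0$. On receiving $1$, the learner sets $\hat Y=2n_YY_0\,\omega/p_1$.
\State The learner splits $\hat Y=(\hat H_t,\hat x,(\hat f_\sigma)_\sigma)$, applies \eqref{eq:update}, and for $\theta\in\Theta_t$ sets
\Statex \qquad\qquad$\hat F_t^+(\theta)=\sum_\sigma\Pr[\mathcal Q(u_t(\theta))=v_\sigma\mid\text{frame}]\,\hat f_\sigma,\qquad\hat F_t^-(\theta)=-\ip{\hat x}{u_t(\theta)}$.
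\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:one}
Algorithm~\ref{alg:one} sends one bit per round. Under Assumption~\ref{as:1}, if $T\ge d^{20}$, then
\[
\E R_T\le C\big(d^{3/2}\sqrt T+d\sqrt T\log T\big).
\]
\end{theorem}

{\bf Proof Outline.} By convexity, quantizing a parameter can only raise the expected value that it predicts. This bounds the regret of a round by $\tr H+O(\phi)$ plus the regrets of $\pi_t^+$ and $\pi_t^-$ against the net point nearest to $\ths$. The growth of $\log|\det L_t|$ pays for the first part. The other two parts are of lower order because $\hat Y$ has second moment at most $N^2\phi$. The full proof is in App.~\ref{app:one}.\hfill$\square$

{\bf Algorithm Complexity.} Algorithm~\ref{alg:one} takes time exponential in $d$. Its purpose is to identify the minimax rate, which we can now state.

\begin{corollary}\label{cor}
(a) Suppose that $d^{20}\le T\le e^{\sqrt d}$ and $B\ge1$, or that $d^4\le T\le e^d$ and $B\ge\log T$. Then
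\[
R^\star(d,T,B,\infty)=\Theta\Big(\sqrt{d^3T\log T/\min\{d,B+\log T\}}\Big).
\]
(b) If $\eps\le1$ and $(d/\eps)^4\le T\le e^d$, then for every $1\le B\le\infty$,
\[
c\,d^{3/2}\sqrt T/\eps\le R^\star(d,T,B,\eps)\le C\,d^{3/2}\sqrt{T\log T}/\eps.
\]
(c) For all parameters, $R^\star(d,T,B,\eps)$ is within a factor $O(\log(dT))$ of $\min\{T,\sqrt{d^3T/\bar B}\}$.
\end{corollary}

\appendices

\section{Proofs for Section~\ref{sec:model}: Frame Quantizers}\label{app:quant}

{\bf Proof of Lemma~\ref{lem:quant}.} Since $\E g_ig_i^\top=I$, we have $m\le1$. A standard Gaussian vector $G$ has independent norm and direction, so $\sqrt{2/\pi}=m\,\E\|G\|/\sqrt d\le m$.

In the vector case write $v=\|v\|z$. Let $s_i=\sgn\ip{g_i}z$. Rotational invariance gives $\E s_ig_i=mz$, which proves both formulas for the means. Orthogonality of the frames gives
\[
\|q\|^2=\frac{\rho}{m^2},\qquad\|Q\|=\frac d{m^2k\kappa},\qquad Q^\top Q=\frac{\rho}{m^4k}\sum_ig_i'g_i'^\top.
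\]
These imply the bounds on $\|q\|$, $\|Q\|$ and $\E Q^\top Q$.

For $i\ne j$, the matrix $\Sigma=\E[s_is_jg_ig_j^\top]$ has trace zero and commutes with every orthogonal map that fixes $z$. Hence
\[
\Sigma=a\,zz^\top-\tfrac a{d-1}(I-zz^\top),\qquad a=\E|\ip{g_i}z\ip{g_j}z|\in[0,1].
\]
For $k=1$ put $\Sigma=0$. In all cases $-\|e\|^2/(d-1)\le e^\top\Sigma e\le\ip ze^2$. Separating diagonal from off-diagonal terms gives
\begin{align*}
m^2\,\E\ip qe^2&\le\rho\|e\|^2/d+\|v\|^2\ip ze^2,\\
m^4\,\E(e^\top Qe)^2&\le\rho\|e\|^4/d+\phi^2(e^\top\Sigma e)^2.
\end{align*}
Finally, $(e^\top\Sigma e)^2\le\ip ze^4+2\|e\|^4/d$ and $\rho\ge1$.\hfill$\square$

\section{Proofs for Section~\ref{sec:lower}: The Lower Bound}\label{app:lower}

{\bf Proof of Theorem~\ref{thm:lower}.} We use the construction of Section~\ref{sec:lower} with
\[
\delta=\min\Big\{\tfrac12\,8^{-J},\ \tfrac1{110}\sqrt{p^3/(n\kappa_0^2\Lambda)}\Big\}.
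\]

\emph{Step 1: A reference round.} Fix a phase $j$, the vectors $u_1,\dots,u_{j-1}$ and a downlink message. Let $\sR$ be the following experiment. The labels $V_1,\dots,V_K$ are independent and uniform, and the agent plays an action with label $V$. She receives an independent fair reward $r\in\{0,1\}$ and sends $M$. Put $O=(V,r,M)$.

The law $\sR$ does not depend on $u_j,\dots,u_J$. By \eqref{eq:mu}, the corresponding round of $\sQ$ has the following density with respect to $\sR$:
\begin{equation}\label{eq:density}
1+2(2r-1)\mu_j(V)\in[\tfrac67,\tfrac87].
\end{equation}
We use two consequences of the constraint on messages.
\begin{itemize}
\item[(i)] For any law of the data, $I(\text{data};M)\le b$. Indeed, $M$ has entropy at most $B$, and its laws under any two data values have divergence at most $\eps$.
\item[(ii)] $|\E_\sR[2r-1\mid\text{context, action},M]|\le\kappa_0$. This follows from Bayes' rule and privacy.
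\end{itemize}

Let $\zeta(M)=\E_\sR[(2r-1)V\mid M]$. We claim that
\begin{equation}\label{eq:zeta}
\E_\sR\|\zeta(M)\|^2\le6\kappa_0^2\Lambda.
\end{equation}
For a unit vector $z$ and $v\sim\sU$, the variable $\ip zv$ is $1$-subgaussian, so $\E\exp(\ip zv^2/4)\le\sqrt2$. By (ii), Jensen's inequality and the Donsker--Varadhan inequality,
\[
\|\zeta(M)\|^2\le\kappa_0^2\sup_{\|z\|=1}\E_\sR[\ip zV^2\mid M]\le\kappa_0^2\big(4\,\KL(\sR_{V|M}\|\sU)+2\big).
\]
The divergence is at most $d$, and its mean is $I_\sR(V;M)+\KL(\sR_V\|\sU)$. This mean is at most $b+\log K$, by (i) and the union bound $\sR(V=v)\le K2^{-p}$. As $\Lambda\ge1$, \eqref{eq:zeta} follows.

\emph{Step 2: The null environment reveals little.} Let $I_j=I_\sQ(u_j;\Pi_{jn}\mid u_{-j})$. Fix $u_{-j}$. Let $\sQ_u$ be the law of $\Pi_{jn}$ given $u_j=u$, and let $u^{(i)}$ be $u$ with coordinate $i$ flipped. The coordinates of $u_j$ are independent, so $I_j$ is at most the sum over $i$ of the information on coordinate $i$ given all the others. By convexity of the divergence,
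\begin{equation}\label{eq:flip}
I_j\le\sum_{i=1}^p\E\,\KL\big(\sQ_u\,\big\|\,\tfrac12(\sQ_u+\sQ_{u^{(i)}})\big)\le\frac12\,\E\sum_{i=1}^p\KL(\sQ_u\|\sQ_{u^{(i)}}).
\end{equation}

Consider a round of a phase $j'\le j$ and fix its downlink message. The reference law of this round does not depend on $u_j$. By \eqref{eq:density}, the message has density $1+2\E_\sR[(2r-1)\mu_{j'}(V)\mid M]\ge6/7$. Flipping coordinate $i$ changes this density by $4\delta8^{j'-j}|\zeta_i(M)|/p$ in magnitude. Since $\KL\le\chi^2$, \eqref{eq:zeta} bounds the sum over $i$ of the divergences in this round by
\[
\tfrac76\cdot16\,\delta^2\,64^{j'-j}p^{-2}\cdot6\kappa_0^2\Lambda=112\cdot64^{j'-j}\,\delta^2\kappa_0^2\Lambda/p^2.
\]
Downlink messages add no divergence. The chain rule and \eqref{eq:flip} give
\[
I_j\le57\,n\delta^2\kappa_0^2\Lambda/p^2\le p/200.
\]

Let $t$ be a round of phase $j$, and let $V^{(t)}$ be the label played. Under $\sQ$, draw $v_t^\star$ by the planting rule but do not insert it. Given $(\Pi_{t-1},u_{-j})$, this label is uniform, and the pair $(u_j,v_t^\star)$ is independent of $(W_t,V^{(t)})$. Also $\E_\sQ\KL(\nu_t\|\sU)\le I_j$, so \eqref{eq:marton} and Jensen's inequality give $\E_\sQ\|u_j-v_t^\star\|_1\le p/10$. Therefore
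\begin{equation}\label{eq:corr}
\E_\sQ\ip{v_t^\star}{u_j}\ge0.9p,\qquad
\E_\sQ\ip{V^{(t)}}{u_j}=\E_\sQ\ip{V^{(t)}}{u_j-v_t^\star}\le0.1p.
\end{equation}

\emph{Step 3: Planting is almost invisible.} In a reference round, let $\sR^v=\frac1K\sum_i\sR(\cdot\mid V_i=v)$. This is the experiment with $v$ inserted at a random position. Convexity, Pinsker's inequality and independence of the $V_i$ give
\begin{equation}\label{eq:hide}
\E_{v\sim\sU}\TV(\sR^v_O,\sR_O)\le\sqrt{\frac{\sum_iI_\sR(V_i;O)}{2K}}\le\sqrt{\frac{I_\sR(V_1,\dots,V_K;O)}{2K}}\le\sqrt{\frac{d+b}{2K}}.
\end{equation}
For the last step, $(V,r)$ has entropy at most $d$, and (i) applies conditionally on $(V,r)$.

Given $v_t^\star=v$, the law of $O$ under $\sP$ has the density \eqref{eq:density} with respect to $\sR^v_O$. So, given the parameter, the past and $W_t$, the laws of $O_t$ under $\sP$ and $\sQ$ are at distance at most $\frac87$ times the average of $\TV(\sR_O^{v_t^\star},\sR_O)$ over the planting rule.

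Now compare the laws of $(u_1,\dots,u_J,W_1,O_1,\dots,W_{nJ},O_{nJ})$ by replacing one round at a time. Their distance is at most the sum of the $\sQ$-expectations of the one-round distances. Under $\sQ$, the label $v_t^\star$ is uniform and independent of $(W_t,u_{-j})$, which determine $\sR$. Hence \eqref{eq:hide} bounds the distance by
\begin{equation}\label{eq:tv}
\tfrac87\,T\sqrt{(d+b)/(2K)}\le\tfrac1{40}.
\end{equation}

\emph{Step 4: Regret.} Under $\sP$, the regret of round $t$ in phase $j$ is at least
\[
\mu_j(v_t^\star)-\mu_j(V^{(t)})\ge\delta\Big(\frac{\ip{v_t^\star}{u_j}-\ip{V^{(t)}}{u_j}}p-\frac27\Big).
\]
The conditional mean of $\ip{v_t^\star}{u_j}/p$ given the parameter and $\Pi_{t-1}$ is the same function in both environments. It lies in $[-1,1]$, and so does $\ip{V^{(t)}}{u_j}/p$. By \eqref{eq:corr} and \eqref{eq:tv}, the expected regret of the round is at least $\delta(0.8-\frac4{40}-\frac27)\ge0.4\delta$.

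There are $nJ\ge T/2$ such rounds, so $\E_\sP R_T\ge\delta T/5$. Some fixed value of $(u_1,\dots,u_J)$ attains this average. The theorem follows from $p\ge d/2$ and $n\le T/J$.\hfill$\square$

\section{Proofs for Section~\ref{sec:B}: $B$ Bits per Round}\label{app:B}

\subsection{A Lemma on the Update Rule}

Let $\tau$ be the first $t\le T$ with $\|e_t\|>2$ or $\|L_t\|_F>T$, and let $\tau=T+1$ if there is none. Put $\xi_t=\hat H_te_t-\hat h_t$. Recall that $\E_t$ conditions on earlier rounds and the current context.

\begin{lemma}\label{lem:core}
Let $d\le T$ and $\lambda\ge\ell$. Suppose that in every round $t<\tau$:
\begin{itemize}
\item[(A)] $\eta\|\hat H_t\|\le1/2$ and $\lambda\eta\|\xi_t\|\le1/5$;
\item[(B)] $2\eta\,\E_t\ip{e_t}{\xi_t}+2\eta^2\E_t\|\xi_t\|^2+8\lambda\eta^2\E_t\ip{e_t}{\xi_t}^2\le\gamma$;
\item[(C)] $\E_t\|L_{t+1}\|_F^2\le\|L_t\|_F^2+1$.
\end{itemize}
Then $\Pr(\tau\le T)\le3/T$, and
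\begin{equation}\label{eq:pot}
\E\sum_{t<\tau}\big(\tr\hat H_t-\eta\|\hat H_t\|_F^2\big)\le3d\ell/\eta.
\end{equation}
\end{lemma}

{\bf Proof.} By (A), $L_t$ stays invertible. The projection in \eqref{eq:update} does not increase the distance to $\ths$ in the norm it uses, and $\hat H_t\hat h_t=0$. Thus $\|e_{t+1}\|\le(1-\gamma)\|e_t+\eta\xi_t\|$, and
\[
\|e_{t+1}\|^2\le(1-\gamma)(\|e_t\|^2+Z),\qquad Z=2\eta\ip{e_t}{\xi_t}+\eta^2\|\xi_t\|^2.
\]
For $t<\tau$, (A) gives $|\lambda Z|\le1$ and $\lambda Z^2\le8\lambda\eta^2\ip{e_t}{\xi_t}^2+\eta^2\|\xi_t\|^2$. Since $\exp(x)\le1+x+x^2$ for $|x|\le1$, (B) yields $\E_t\exp(\lambda Z)\le\exp(\lambda\gamma)$.

Let $\Phi_t=\exp(\lambda\|e_t\|^2)$. By Jensen's inequality and the weighted AM--GM inequality,
\[
\E_t\Phi_{t+1}\le\Phi_t^{1-\gamma}\exp(\lambda\gamma)\le\Phi_t+\gamma\exp(\lambda).
\]
Summing over $t<\tau$ gives $\E\Phi_\tau\le(1+\ell)\exp(\lambda)$. Hence $\Pr(\|e_\tau\|>2)\le(1+\ell)T^{-3}\le1/T$. Likewise, (C) gives $\E\|L_\tau\|_F^2\le d+T$, so $\Pr(\|L_\tau\|_F>T)\le2/T$.

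For complex $|x|\le1/2$ we have $\log|1+x|\ge\operatorname{Re}x-|x|^2$. The squared moduli of the eigenvalues of a matrix sum to at most its squared Frobenius norm. As $\gamma\le1/2$, it follows that
\[
\log|\det L_{t+1}|-\log|\det L_t|\ge-2d\gamma+\eta\tr\hat H_t-\eta^2\|\hat H_t\|_F^2.
\]
On the other hand, $\E\log|\det L_\tau|\le\frac d2\log(\E\|L_\tau\|_F^2/d)\le d\ell$. Summing and using $\gamma T=\ell$ proves \eqref{eq:pot}.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:B}}

The inputs to the quantizers are valid because $\phi\le\min\{s,1\}$ and $|y_t|\le2$. The agent sends $k\le B$ independent signs with means in $[-\kappa,\kappa]$. Likelihood ratios are therefore at most $(\frac{1+\kappa}{1-\kappa})^k=e^\eps$, which proves privacy.

Considering $\eps\le1$ and $\eps>1$ separately shows that $k\kappa^2\ge c\bar B$. Since $wT=\sqrt{d\rho\lambda\ell T/c_0}$, it suffices to prove $\E R_T\le CwT$. This is trivial if $w>1$. Assume $w\le1$, which implies $d\le T$. The parameters satisfy
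\begin{equation}\label{eq:par}
\lambda\eta\rho=c_0w,\qquad\eta^2\rho\lambda/d=c_0\gamma.
\end{equation}
We check the hypotheses of Lemma~\ref{lem:core} in a round $t<\tau$.

(A) Lemma~\ref{lem:quant} gives $\|\hat H_t\|\le2\rho$ and $\|\xi_t\|\le6\rho$. Now use \eqref{eq:par}.

(B) The residual has mean $s\ip z{e_t}$. Hence $\E_t\hat h_t=\phi zz^\top e_t$, while $\E_t\hat H_t=\phi zz^\top/2$. Both $(\phi/s)^2$ and $\phi^2$ are at most $\phi/w$. Lemma~\ref{lem:quant} therefore gives
\[
\E_t\ip{e_t}{\xi_t}=-\tfrac\phi2\ip z{e_t}^2,\qquad\E_t\|\xi_t\|^2\le C\rho,\qquad
\E_t\ip{e_t}{\xi_t}^2\le C\Big(\frac\phi w\ip z{e_t}^2+\frac\rho d\Big).
\]
The left side of (B) is at most
\[
-\eta\phi\ip z{e_t}^2(1-C\lambda\eta/w)+C\eta^2\rho\lambda/d.
\]
By \eqref{eq:par}, this is at most $\gamma$ when $c_0$ is small.

(C) We have $L_t^\top z=x_t/s$ when $s>0$, so $\phi\|L_t^\top z\|^2\le1/w$. Thus
\[
\E_t\|(I+\eta\hat H_t)L_t\|_F^2\le(1+3\eta^2\rho)\|L_t\|_F^2+\eta/w.
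\]
Condition (C) follows from $3\eta^2\rho\le\gamma$ and $\eta\le w$.

Next, $\E_t\tr\hat H_t=\phi/2$ and $\eta\,\E_t\|\hat H_t\|_F^2\le3\eta d\rho\le w$. As $d\ell/\eta=wT$, \eqref{eq:pot} gives $\E\sum_{t<\tau}\phi\le8wT$. For $t<\tau$, every feature vector $x$ in the context satisfies
\[
\ip x\ths\le\ip x{\theta_t}+2\|\tilde x\|\le\ip{x_t}{\theta_t}+2s\le\ip{x_t}\ths+4s.
\]
So the regret of the round is at most $4\min\{s,1\}\le4(\phi+w)$. Rounds $t\ge\tau$ contribute at most $2T\Pr(\tau\le T)\le6$. In total, $\E R_T\le36wT+6\le CwT$.\hfill$\square$

\section{Proofs for Section~\ref{sec:one}: One Bit per Round}\label{app:one}

\subsection{Proof of Theorem~\ref{thm:one}}

We have $D\le4\sqrt d$, $d^2\le T^{0.1}$ and $2^k\le2T^{0.1}$. Hence $N\le1600\,T^{0.2}$ and $dN^2=O(T^{0.45})$. Also $\eta\le T^{-1/2}$. The theorem is trivial for $T$ below any absolute constant, so we may assume
\begin{equation}\label{eq:small}
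34\,d\ell\eta N^2\le1.
\end{equation}
Let $\theta^\circ\in\Theta_0$ be within $1/T$ of $\ths$. For $t<\tau$ we have $\|u_t(\theta^\circ)\|\le\|e_t\|+\|L_t\|/T\le3$. Thus $\theta^\circ\in\Theta_t$, and $\Theta_t$ is not empty. All rounds considered below satisfy $t<\tau$.

\emph{Step 1: The decoded quantities.} Let $\|u\|\le D$ and $x=x(u)$. The definitions of $x(u)$ and $x^\circ$ give
\[
\ip x{\theta_t}+D\|\tilde x\|\ge\ip{x^\circ}{\theta_t}-Ds,\qquad
\ip x{\theta_t}+3D\|\tilde x\|\le\ip{x^\circ}{\theta_t}+3Ds.
\]
Subtracting shows that $\|\tilde x(u)\|\le2s$. Since $\ip{\tilde x(0)}u\le f(u)-f(0)\le\ip{\tilde x(u)}u$, we also get $|f(u)-f(0)|\le2Ds$. Together with $\chi s\le dD\phi$ and $\|v-\bar u\|\le2D$, these bounds give $\|Y\|_\infty\le Y_0\phi$. The type 3 message is therefore well defined, and
\begin{equation}\label{eq:Y}
\E_t[\hat Y\mid\text{frame}]=Y,\qquad\|\hat Y\|\le N,\qquad\E_t\|\hat Y\|^2\le N^2\phi.
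\end{equation}

Type 1 contributes $\phi zz^\top e_t$ to $\E_t\hat h_t$, and at most $p_0\cdot4D^2\cdot2d=8$ to $\E_t\|\hat h_t\|^2$. Type 2 contributes $\chi\E_t[(v-\bar u)\tilde x(v)^\top]e_t$ to the mean. Lemma~\ref{lem:quant} gives $\E_t\ip v{e_t}^2\le36\|e_t\|^2$. Hence
\begin{equation}\label{eq:h}
\E_t\hat h_t=He_t,\qquad\|\hat h_t\|\le N,\qquad\E_t\|\hat h_t\|^2\le CD^2,\qquad\E_t\ip{\hat h_t}{e_t}^2\le C.
\end{equation}

\emph{Step 2: Lemma~\ref{lem:core} applies with $\lambda=\ell$.} Condition (A) follows from $\|\hat H_t\|\le N$, $\|\xi_t\|\le2N$ and \eqref{eq:small}.

By \eqref{eq:Y} and \eqref{eq:h}, $\E_t\xi_t=-\frac\phi{2d}e_t$, and the left side of (B) is at most
\[
-\eta\phi\|e_t\|^2\big(1/d-34\ell\eta N^2\big)+C\eta^2(D^2+\ell)\le Cc_0\gamma\le\gamma.
\]

For (C), the identity $\tilde x^\top L_t=x^\top$ gives $\|HL_t\|_F\le2D+1\le3D$. Therefore
\[
\E_t\|(I+\eta\hat H_t)L_t\|_F^2\le\|L_t\|_F^2+6\eta D\|L_t\|_F-\eta\phi(1/d-\eta N^2)\|L_t\|_F^2.
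\]
The last term is nonpositive by \eqref{eq:small}. After multiplying by $(1-\gamma)^2\le1-\gamma$, we obtain
\[
\E_t\|L_{t+1}\|_F^2-\|L_t\|_F^2\le6\eta D\|L_t\|_F-\gamma\|L_t\|_F^2\le9\eta^2D^2/\gamma\le1.
\]

Let $G_t=\chi\,\E_t\ip{\tilde x(v)}{v-\bar u}$. Then $\E_t\tr\hat H_t=G_t+\phi/2$ and $\eta\,\E_t\|\hat H_t\|_F^2\le\phi/4$. So \eqref{eq:pot} gives
\begin{equation}\label{eq:G}
\E\sum_{t<\tau}(G_t+\phi/4)\le3d\ell/\eta.
\end{equation}

\emph{Step 3: The two laws on candidates.} By \eqref{eq:Y}, the conditional means of the scores are
\[
F_t^+(\theta)=\chi\big(\E_tf(\mathcal Q(u_t(\theta)))-f(0)\big),\qquad F_t^-(\theta)=-\chi\ip{\E_t\tilde x(v)}{u_t(\theta)}.
\]
Also $|\hat F_t^+|\le\|\hat Y\|$ and $|\hat F_t^-|\le3\|\hat Y\|$, so $\alpha|\hat F_t^\pm|\le1$.

Write $\pi F$ for the mean of $F$ under $\pi$. In round $t$, the total unnormalized weight is multiplied by at most $\exp(\alpha\pi_t^\pm\hat F_t^\pm+\alpha^2\pi_t^\pm(\hat F_t^\pm)^2)$. Deleting candidates only lowers it. Comparing with the weight of $\theta^\circ$ gives, on every sample path,
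\[
\sum_{t<\tau}\big(\hat F_t^\pm(\theta^\circ)-\pi_t^\pm\hat F_t^\pm\big)\le\frac{\log|\Theta_0|}\alpha+\alpha\sum_{t<\tau}\pi_t^\pm(\hat F_t^\pm)^2.
\]
Put $S_t=\sum_\pm\big(F_t^\pm(\theta^\circ)-\pi_t^\pm F_t^\pm\big)$. Take expectations, and use \eqref{eq:Y} with $10\alpha N^2=1/8$:
\begin{equation}\label{eq:S}
\E\sum_{t<\tau}S_t\le160N^2d\log(3T)+\tfrac18\,\E\sum_{t<\tau}\phi.
\end{equation}

\emph{Step 4: Regret.} Let $\Delta_t\in[0,2]$ be the conditional expected regret of $x(v)$, and let $u^\circ=u_t(\theta^\circ)$. We have
\[
\max_a\ip{X_{t,a}}{\theta^\circ}=f(u^\circ),\qquad\ip{x(v)}{\theta^\circ}=f(v)-\ip{\tilde x(v)}{v-u^\circ}.
\]
Since $f$ is convex, $f(u^\circ)\le\E_tf(\mathcal Q(u^\circ))$. Replacing $\ths$ by $\theta^\circ$ changes the regret by at most $2/T$. Therefore
\[
\chi\Delta_t\le\tfrac2T+\chi\Big(\E_tf(\mathcal Q(u^\circ))-\E_tf(v)+\E_t\ip{\tilde x(v)}{v-u^\circ}\Big)=\tfrac2T+S_t+G_t.
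\]
Combining this with \eqref{eq:G} and \eqref{eq:S} yields
\begin{equation}\label{eq:final}
\E\sum_{t<\tau}(\chi\Delta_t+\phi/8)\le2+160N^2d\log(3T)+3d\ell/\eta.
\end{equation}

As in App.~\ref{app:B}, the regret of $x^\circ$ is at most $\min\{2,(3D+2)s\}$. It is played with probability $p_0=1/(dD^2)$, so it contributes at most $4\phi$. If $\chi=0$ then $\phi=1$, so $\Delta_t\le\chi\Delta_t+2\phi$ in every round. The conditional expected regret of the round is thus at most $\chi\Delta_t+6\phi\le48(\chi\Delta_t+\phi/8)$. Rounds $t\ge\tau$ contribute at most $6$ in total.

It remains to evaluate \eqref{eq:final}. Its middle term is $O(\sqrt T)$. Since $\ell D^2=O(d+\ell)$,
\[
d\ell/\eta=d\sqrt{T\ell(D^2+\ell)/c_0}=O\big(d^{3/2}\sqrt T+d\ell\sqrt T\big).
\]
This proves the theorem.\hfill$\square$

\subsection{Proof of Corollary~\ref{cor}}

For the lower bounds in (a) and (b), take $J=\lceil\ell/30\rceil$ in Theorem~\ref{thm:lower}. Then $8^{-J}\ge T^{-0.07}/8$. The hypotheses give $d^3/\kappa_0^2=O(T^{3/4})$, so the second term of the minimum is $O(\sqrt J\,T^{-1/8})=O(8^{-J})$. Hence
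\[
R^\star\ge c\sqrt{d^3T\ell/(\kappa_0^2\Lambda)}.
\]
In (a), $\kappa_0=1$ and $\Lambda=O(\min\{d,B+\ell\})$. In (b), $\kappa_0=\Theta(\eps)$ and $\Lambda=O(\ell)$.

Since $\ell\le d$, Theorem~\ref{thm:B} gives the upper bound in (b), and also in (a) when $B\ge\ell$. In the remaining case of (a) we have $B<\ell\le\sqrt d$. The claimed rate is then $\Theta(d^{3/2}\sqrt T)$, and Theorem~\ref{thm:one} attains it.

For (c), use Theorem~\ref{thm:B} and $R_T\le2T$ for the upper bound. For the lower bound, take $J=1$ in Theorem~\ref{thm:lower} and note that $\kappa_0^2\Lambda=O(\bar B\log(dT))$.\hfill$\square$

\begin{thebibliography}{99}
\bibitem{abbasi} Y. Abbasi-Yadkori, D. P\'al, and C. Szepesv\'ari, ``Improved algorithms for linear stochastic bandits,'' in \emph{NeurIPS}, 2011.
\bibitem{hyf} O. A. Hanna, L. F. Yang, and C. Fragouli, ``Learning in distributed contextual linear bandits without sharing the context,'' arXiv:2206.04180, 2022.
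\bibitem{mitra} A. Mitra, H. Hassani, and G. J. Pappas, ``Linear stochastic bandits over a bit-constrained channel,'' arXiv:2203.01198, 2022.
\bibitem{amani} S. Amani, T. Lattimore, A. Gy\"orgy, and L. F. Yang, ``Distributed contextual linear bandits with minimax optimal communication cost,'' in \emph{ICML}, 2023.
\bibitem{lau} I. Lau, D. McMorrow, K. Jamieson, and J. Scarlett, ``Batched stochastic linear bandits with 1-bit communication constraints,'' arXiv:2605.30976, 2026.
\bibitem{zheng} K. Zheng, T. Cai, W. Huang, Z. Li, and L. Wang, ``Locally differentially private (contextual) bandits learning,'' in \emph{NeurIPS}, 2020.
\bibitem{cr} F. Chen and A. Rakhlin, ``Decision making in changing environments: Robustness, query-based learning, and differential privacy,'' arXiv:2501.14928, 2025.
\bibitem{clrs} F. Chen, J. Li, A. Rakhlin, and D. Simchi-Levi, ``Beyond covariance matrix: The statistical complexity of private linear regression,'' arXiv:2502.13115, 2025.
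\bibitem{jin} T. Jin, ``Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets,'' arXiv:2609.15170, 2026.
\bibitem{zdjw} Y. Zhang, J. Duchi, M. I. Jordan, and M. J. Wainwright, ``Information-theoretic lower bounds for distributed statistical estimation with communication constraints,'' in \emph{NeurIPS}, 2013.
\bibitem{bho} L. P. Barnes, Y. Han, and A. \"Ozg\"ur, ``Lower bounds for learning distributions under communication constraints via Fisher information,'' \emph{J. Mach. Learn. Res.}, vol.~21, 2020.
\bibitem{acst} J. Acharya, C. L. Canonne, Z. Sun, and H. Tyagi, ``Unified lower bounds for interactive high-dimensional estimation under information constraints,'' in \emph{NeurIPS}, 2023.
\bibitem{shamir} O. Shamir, ``Fundamental limits of online and distributed algorithms for statistical learning and estimation,'' in \emph{NeurIPS}, 2014.
\bibitem{lwz} Y. Li, Y. Wang, and Y. Zhou, ``Nearly minimax-optimal regret for linearly parameterized bandits,'' in \emph{COLT}, 2019.
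\bibitem{hak} E. Hazan, A. Agarwal, and S. Kale, ``Logarithmic regret algorithms for online convex optimization,'' \emph{Machine Learning}, vol.~69, 2007.
\bibitem{djw} J. C. Duchi, M. I. Jordan, and M. J. Wainwright, ``Minimax optimal procedures for locally private estimation,'' \emph{J. Amer. Statist. Assoc.}, vol.~113, 2018.
\bibitem{zhang} T. Zhang, ``Feel-Good Thompson Sampling for contextual bandits and reinforcement learning,'' \emph{SIAM J. Math. Data Sci.}, vol.~4, 2022.
\bibitem{marton} K. Marton, ``A simple proof of the blowing-up lemma,'' \emph{IEEE Trans. Inf. Theory}, vol.~32, no.~3, pp.~445--446, 1986.
\end{thebibliography}

\end{document}
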